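# Optimum guard zones: locally minimax learning of a class mode at the critical threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The guard zone recursion for the mean and dispersion of an $N$-dimensional class is run with its squared Mahalanobis threshold decreasing to $N+2$. The zone then contracts onto the peak of the class density and adapts to the unknown shape of that peak. A fixed enlargement of it is a finite-sample confidence region for the mode, even when some training samples are wrong. For every log-concave density, and for a wider heavy-tailed family, the width of this region is the smallest possible in every direction, up to a factor depending only on $N$.

**Key words:** Guard zone, stochastic approximation, mode, local minimax, mislabelled samples, log-concave density.

## 1. Introduction

A recogniser that learns from doubtfully labelled patterns has to decide which of them to trust. A guard zone settles this simply: a pattern is used only if it falls near the current estimate of its class. The device goes back to Chien (1970) and Pal et al. (1980). Pathak and Pal (1986) unified these procedures as the generalized guard zones algorithm (GGA) and raised two questions: does it converge, and how large should the zone be for optimum learning?

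They stated that the estimates converge to the class mean and dispersion. Their argument treats acceptance as independent of the value of the sample, and this fails for skew classes. For the exponential density, for instance, every bounded interval centred at the mean has a conditional mean lying below its centre. Later work proposed dynamic zones (Pal et al., 1988) and thresholds for normal classes (Pal and Pal, 1990), and gave conditions under which a zone reduces the bias due to wrong labels (Pal and Pal, 1992). The mean can now be learned robustly in one pass by other methods (Diakonikolas et al., 2022).

For a rule that ignores the tails, the natural class prototype is the mode. To learn it the zone must shrink, at a speed that depends on the direction and on the unknown density. We show that the GGA finds these speeds by itself when its threshold approaches one universal value. Its accuracy is then optimal for each individual density, in the sample size, the confidence level and the proportion of wrong samples, with no logarithmic loss.

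Mode estimation has a long history, including the windows of Chernoff (1964) and the nested convex sets of Sager (1979). Tsybakov (1990) gave a recursive estimator for known smoothness. Klemelä (2005) adapts to smoothness, and Arias-Castro et al. (2022) adapt to a peak exponent common to all directions. In one dimension, Doss and Wellner (2019) give asymptotic intervals for a log-concave mode. Also in one dimension, Cai et al. (2024) attain the function-by-function benchmark of Cai and Low (2015) for the minimiser of a convex regression function. We know of no earlier procedure, recursive or not, that attains such a benchmark for all log-concave densities when $N\ge2$.

Several ideas are borrowed. The gradient interpretation of a window mean is due to Fukunaga and Hostetler (1975). Adaptive ellipsoids occur in tracking (Zivkovic and Kröse, 2004) and in bandit optimisation (Lattimore and György, 2023). Our Lyapunov function is a Moreau envelope, as in Davis and Drusvyatskiy (2019), with a weight suggested by Lions and Sznitman (1984). The exponential drift argument follows Hajek (1982).

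## 2. The critical guard zones algorithm

Let $X_1,X_2,\ldots\in\mathbb R^N$ be the training samples of a class with distribution $P$. We assume the following.

**(A1)** $P$ has an upper semicontinuous density $f:\mathbb R^N\to[0,\infty)$ such that $f^{-1/(N+1)}$ is convex, the value $+\infty$ being allowed.

**(A2)** Given $X_1,\ldots,X_{k-1}$, the law of $X_k$ is within total variation distance $\varepsilon$ of $P$.

The family $\mathcal F$ defined by (A1) is one of those studied by Borell (1975). It contains all log-concave densities, all multivariate $t$ densities down to the Cauchy, and their restrictions to closed convex sets. No symmetry or smoothness is required. Assumption (A2) allows the wrong samples to be chosen with knowledge of the current zone.

We write $|K|$ for the volume of a set and $w_\omega(K)$ for its width in the direction $\omega$. If $G$ is an ellipsoid, $sG$ is its dilation by $s$ about its centre. The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $N$.

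The level sets of $f$ are compact and convex, so $f$ attains its maximum $f^*$. Any maximiser is called a mode. For $t>0$ put
$$K_t=\{x:f(x)\ge f^*/(1+t)\},\qquad q(t)=P(K_t).$$
The function $V=f^*/f$ is convex, with minimum 1. Hence, for every mode $x^*$,
$$K_{st}-x^*\subset s\,(K_t-x^*)\qquad(s\ge1),\tag{1}$$
where the right side is dilated about the origin. In particular $q$ is positive and continuous.

**Definition.** Let $0<\alpha\le1/20$ and $L=\log(1/\alpha)$. The *resolution* of $f$ at sample size $n$ is the unique $\delta>0$ such that
$$\delta^2q(\delta)=L/n+\varepsilon\delta.\tag{2}$$

The algorithm keeps a centre $m$ and a dispersion matrix $\Sigma$. Its guard zone is
$$G=\{x:(x-m)'\Sigma^{-1}(x-m)\le\lambda^2\}.$$
A sample outside $G$ is ignored. A sample $X\in G$ produces the simultaneous updates
$$m\leftarrow m+a(X-m),\qquad \Sigma\leftarrow\Sigma+a\big[(X-m)(X-m)'-\Sigma\big].\tag{3}$$
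These are equations (3) and (4a) of Pathak and Pal (1986). It remains to specify the start, the threshold $\lambda$ and the gain $a$. The constants $\eta_1,\zeta,C_0,\ldots,C_3$ below depend only on $N$ and are fixed in the proofs.

*Start.* Let $\hat P$ be the empirical law of the first $n_0=\lceil C_0L\rceil$ samples. The first zone $G^{(0)}$ is an ellipsoid maximising $(\hat P(G)-\zeta)|G|^{\eta_1-1}$. It is arbitrary if there is no maximiser.

*Stage $i=1,2,\ldots$* Let $G^{(i-1)}$ be the zone reached so far, and put
$$\eta_i=2^{1-i}\eta_1,\qquad r_i=|G^{(i-1)}|/|G^{(0)}|.$$
Apply (3) to the next $\tau_i$ samples, with
$$\lambda^2=(N+2)(1+\eta_i),\qquad a=\frac{\eta_i}{C_1\ell_i},\qquad \tau_i=\Big\lceil\frac{C_2\ell_i}{\eta_i^2r_i}\Big\rceil.\tag{4}$$
The numbers $\ell_i\ge1$ follow one of two schedules.

*Finite schedule* ($n$ given). Take $\ell_i=\eta_i\sqrt{nLr_i}$. Stop before stage $i$ if $n\eta_i^2r_i<C_3L$, or $\eta_ir_i<C_3\varepsilon$, or fewer than $\tau_i$ samples remain.

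*Unending schedule* ($\varepsilon=0$). Take $\ell_i=L+1+2\log(i+1)$.

After the start, the algorithm stores $O(N^2)$ numbers and reads each sample once. The value $N+2$ arises because an ellipsoid has squared Mahalanobis radius $N+2$ under its own uniform distribution. At this threshold, a zone on which $f$ is constant has no tendency to grow or shrink.

### Special cases

We shall show that the zone is comparable to $K_\delta$. In the following examples the orders of magnitude refer to a fixed $f$.

(1) At a smooth nondegenerate peak, $K_\delta$ has diameter of order $(L/n)^{1/(N+4)}+\varepsilon^{1/(N+2)}$.

(2) Suppose that $f^*-f(x^*+x)$ is of order $\sum_j|\omega_j'x|^{s_j}$ near 0, for an unknown basis $(\omega_j)$ and unknown $s_j\ge1$. Put $\sigma=\sum_j1/s_j$. Then $\delta$ is of order $(L/n)^{1/(2+\sigma)}+\varepsilon^{1/(1+\sigma)}$, and the width along $\omega_j$ is of order $\delta^{1/s_j}$.

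(3) If $f$ is uniform on a convex body, every point of the body is a mode, and the zone remains comparable to the whole body.

## 3. Convergence and optimality of the algorithm

Call a data-dependent region *honest* if it contains the mode with probability at least $1-\alpha$, for every density in $\mathcal F$ with a unique mode and every stream satisfying (A2). We use two known results.

**Theorem 1** (John, 1948). *Every convex body $K\subset\mathbb R^N$ contains an ellipsoid of volume at least $N^{-N}|K|$.*

**Theorem 2** (Vapnik and Chervonenkis, 1971). *For each $\zeta>0$ there is $C(N,\zeta)$ with the following property. For $L\ge1$, the empirical law of at least $C(N,\zeta)L$ independent observations differs from their common law by at most $\zeta/2$ on all ellipsoids, with probability at least $1-e^{-L}/4$.*

Our results are the following.

**Proposition 1.** *There is a constant $C$ such that, under* (A1) *and* (A2) *with $n\ge CL$ and $\varepsilon\le1/C$, the last zone $G$ of the finite schedule satisfies*
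$$K_\delta\subset CG,\qquad \tfrac12G\subset K_{C\delta}\tag{5}$$
*with probability at least $1-\alpha$. In particular $CG$ is honest. On the event* (5), *for all directions $\omega$ and all modes $x^*$,*
$$|\omega'(m-x^*)|\le\tfrac12w_\omega(CG)\le C^2w_\omega(K_\delta).$$

The next result shows that no method does better at any single density.

**Proposition 2.** *Let $f\in\mathcal F$, and let $n,\varepsilon$ and the direction $\omega$ be arbitrary.*

(a) *Given $n$ independent samples from $f$, every honest region has width at least $w_\omega(K_\delta)/5$ in the direction $\omega$, with probability at least $1/2$.*

(b) *Fix a mode $x^*$ of $f$. There is $g\in\mathcal F$, with a unique mode $\tilde x$, such that no estimator has probability at least $1-\alpha$ of an error below $w_\omega(K_\delta)/20$ both for $\omega'x^*$ under $f$ and for $\omega'\tilde x$ under $g$, for all streams allowed by* (A2).

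*If $f$ is log-concave, both statements hold with $\mathcal F$ replaced by the log-concave densities.*

**Proposition 3.** *Let $\varepsilon=0$ and use the unending schedule. With probability at least $1-\alpha$, the zone at time $n$ satisfies* (5) *for all $n>n_0$ simultaneously, where $L$ is replaced by $L+\log\log n$ in* (2). *On this event the centre converges to the set of modes.*

The constants may grow rapidly with $N$, and we have not tried to make them practical.

For point estimation $\varepsilon$ need not be known, by the device of Lepskii (1990). Run the finite schedule as if $\varepsilon=0$, keep the regions $CG^{(1)},CG^{(2)},\ldots$, and take a point in their longest nonempty initial intersection. Only the stopping rule involves $\varepsilon$. The proof below shows that, with probability at least $1-\alpha$, all regions up to the correct stopping stage contain the modes. The chosen point then lies in the region of Proposition 1.

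### Proofs of Propositions

We first record that
$$\tfrac12f^*|K_t|\le q(t)\le f^*|K_t|,\qquad q(t)\ge ct^N\qquad(0<t\le1).\tag{6}$$
The first pair is immediate. By convexity, the set $\{V^{1/(N+1)}\le1+s\}$ has volume at most $C(1+s)^N|K_1|$. Integrating over level sets gives
$$1=\int f\le Cf^*|K_1|\int_0^\infty(1+s)^{-2}\,ds.$$
The last inequality of (6) now follows from (1).

The main work lies in the following lemma, which is proved after the propositions.

**Lemma 1.** *One can choose $\eta_1,\zeta,C_0,C_1,C_2$, further constants $c_0,C_4$, and events called the success of the start and of each stage, each determined when that part ends, so that the following hold for $\varepsilon\le c_0$.*

(i) *The start succeeds with probability at least $1-\alpha/2$.*

(ii) *Suppose that everything before stage $i$ has succeeded. Then $C_4^{-1}\le r_i/q(\eta_i)\le C_4$. If also $\varepsilon\le c_0\eta_ir_i$, then stage $i$ has conditional probability of failure at most $e^{-\ell_i}$.*

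(iii) *Throughout a successful stage $i$, including its end, $K_{\eta_i}\subset C_4G$ and $\frac12G\subset K_{C_4\eta_i}$.*

By (1), conclusion (iii) implies (5) whenever $\eta_i\asymp\delta$. To check this condition, put
$$\Phi(t)=\frac{L/(nt^2)+\varepsilon/t}{q(t)}.$$
Then $\Phi(\delta)=1$, and $\Phi(st)\le\Phi(t)/s$ for $s\ge1$. Therefore
$$\Phi(t)\ge c\ \Rightarrow\ t=O(\delta),\qquad \Phi(t)\le C\ \Rightarrow\ \delta=O(t).\tag{7}$$

**Proof of Proposition 1.** Put $x_i=n\eta_i^2r_i$. Suppose that everything before stage $i$ has succeeded and that $x_i\ge C_3L$. Since $q$ is nondecreasing, Lemma 1(ii) gives $x_j\ge C_4^{-2}4^{i-j}x_i$ for $j\le i$. Hence
$$\ell_j=\sqrt{Lx_j}\ge 2^{i-j}\sqrt{C_3}\,L/C_4,\qquad \tau_j\le Cn\sqrt{L/x_j}\le C\,2^{j-i}n/\sqrt{C_3},$$
with $C$ independent of $C_3$. Choose $C_3\ge1/c_0$ so large that these bounds give
$$\sum_{j\le i}e^{-\ell_j}\le\alpha/2,\qquad\sum_{j\le i}\tau_j\le n/2.$$

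As $n_0\le n/2$, the samples cannot run out before the first failure. On every path, the conditional failure probabilities of the stages up to the first failure sum to at most $\alpha/2$. So with probability at least $1-\alpha$ nothing fails.

Stage 1 is carried out, because $r_1=1$, $n\ge CL$ and $\varepsilon\le1/C$. Let $I$ be the last stage. If nothing fails, the stopping rule and Lemma 1(ii) give $\Phi(\eta_I)\le C$ and $\Phi(\eta_I/2)\ge c$. By (7), $\eta_I\asymp\delta$, which proves (5). The width bounds follow from (1). ∎

**Proof of Proposition 2.** Put $t=\delta/5$ and flatten the top of $f$:
$$h=\Big(f-\frac{f^*}{1+t}\Big)_+,\qquad g_0=\frac{f-h}{1-\int h}.$$
Then $g_0\in\mathcal F$, it is log-concave if $f$ is, and its set of modes is $K_t$. The function $h$ vanishes outside $K_t$. On $K_t$ we have $h\le tf^*/(1+t)$, while $f$ and $g_0$ are at least $f^*/(1+t)$. Thus
$$d_{\rm TV}(f,g_0)\le\int h\le tq(t),$$
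$${\rm KL}(f\|g_0)\le\chi^2(f\|g_0)={\rm Var}_{g_0}(h/g_0)\le t^2q(t).$$
By (2), at least one of two cases occurs.

- If $\varepsilon\ge\delta q(\delta)/2$, then $d_{\rm TV}(f,g_0)<\varepsilon$. Let $Q=P^{n}$.
- Otherwise $L/n\ge\delta^2q(\delta)/2$, so $n\,{\rm KL}(f\|g_0)\le2L/25$. Let $Q$ be the law of $n$ independent samples from $g_0$.

In either case the data processing inequality shows that, for any event $A$,
$$Q(A)\le2\alpha\quad\Longrightarrow\quad P^n(A)\le\frac{2L/25+\log2}{L-\log2}<\frac12.\tag{8}$$

For $\tilde x\in K_t$ and $s>0$, let $g_s$ be the density proportional to
$$\big(g_0(x)^{-1/(N+1)}+s|x-\tilde x|\big)^{-(N+1)}.$$
In the log-concave case use $g_0(x)e^{-s|x-\tilde x|}$ instead. This density belongs to the family, has the unique mode $\tilde x$, and tends to $g_0$ in total variation as $s\to0$. So $Q$ is a total variation limit of laws of streams satisfying (A2) for $g_s$.

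It follows that an honest region misses any given point of $K_t$ with $Q$-probability at most $\alpha$. By (8), it contains any two given points of $K_t$ with $P^n$-probability at least $1/2$. Since $w_\omega(K_t)\ge w_\omega(K_\delta)/5$ by (1), this proves (a).

For (b), choose $\tilde x\in K_t$ with $|\omega'(\tilde x-x^*)|\ge w_\omega(K_\delta)/10$. Take $g=g_s$, with $s$ so small that the law of the corresponding stream is within $\alpha$ of $Q$. The events of success for $f$ and for $g$ are disjoint. If the second has probability at least $1-\alpha$ under this stream, the first has $Q$-probability at most $2\alpha$. By (8), its $P^n$-probability is then below $1/2$. ∎

**Proof of Proposition 3.** Here $\sum_ie^{-\ell_i}\le\alpha/2$, so with probability at least $1-\alpha$ nothing fails. On this event $\tau_i\asymp\ell_i/(\eta_i^2q(\eta_i))$. By (1) and (6),
$$\tau_{i-1}\asymp\tau_i,\qquad n_0\asymp\tau_1,\qquad \sum_{j\le i}\tau_j=O(\tau_i).$$
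So any time $n$ in stage $i$ satisfies $n\eta_i^2q(\eta_i)\asymp\ell_i$. In particular $c\,4^i\le n\le C\ell_i2^{(N+2)i}$, and hence $\ell_i\asymp L+\log\log n$. Now (7) gives $\eta_i\asymp\delta$, and (5) follows. Finally, the compact sets $K_{C_4\eta_i}$ contain the centre and decrease to the set of modes. ∎

### The lemmas

Fix $0<\eta\le1/4$, let $\lambda^2=(N+2)(1+\eta)$, and put $u=1-f/f^*=1-1/V$. Identify a zone with the pair $(m,S)$, where $S=\lambda^2\Sigma$.

The recursion is affine equivariant. We may therefore examine a zone $G$ in *its own coordinates* $y$, in which it is the unit ball $B$. With ${\rm Av}$ denoting the average over $B$, define
$$\bar u={\rm Av}[u],\qquad D={\rm Av}[(1-|y|^2)u],\qquad v=|G|/|K_\eta|,\qquad \Gamma=1+\bar u/\eta.$$
The potential of the zone is
$$U(G)=\begin{cases}D/\eta-\log v&\text{if }v\le\eta^{-2N},\\ +\infty&\text{otherwise.}\end{cases}$$

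In these coordinates another zone $\hat G=(b,I+H)$ is described by the displacement $z=(b,H)$. We use the inner product
$$\langle(b,H),(\tilde b,\tilde H)\rangle=2b'\tilde b+\frac{{\rm tr}(H\tilde H)+\frac12{\rm tr}H\,{\rm tr}\tilde H}{N+2},$$
and write $d(G,\hat G)=|z|$ for the resulting norm. Put $J=(0,I)$ and $\psi(y)=(y,(N+2)yy'-I)$. Direct calculation gives
$$\langle J,z\rangle=\tfrac12{\rm tr}H,\qquad\langle\psi(y),z\rangle=2b'y+y'Hy-\tfrac12(1-|y|^2)\,{\rm tr}H.\tag{9}$$
Fix $d_0>0$ so small that every $|z|\le d_0$ describes a zone with $\frac12\le|\hat G|/|G|\le2$, $\frac12G\subset\frac34\hat G$ and $\hat G\subset2G$.

Constants written $C_\Lambda$ may also depend on a level $\Lambda$. Until $\Lambda$ has been fixed, unsubscripted constants do not depend on it or on any later choice.

**Lemma 2.** *Always $U\ge D/(2\eta)-C$. If $U(G)\le\Lambda$ and $\eta$ is small enough in terms of $N$ and $\Lambda$, then*
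$$D/\eta+|\log v|\le C_\Lambda,\qquad \tfrac34G\subset K_{C_\Lambda\eta},\qquad K_\eta\subset C_\Lambda G.$$

*Proof.* Put $x=v^{1/N}$, and suppose that $4\le x\le\eta^{-2}$. For $t=\eta x/4$, (1) gives $|K_t|\le4^{-N}|G|$. So at least half of $\frac12G$ lies outside $K_t$, where
$$u\ge t/(1+t)\ge\eta\sqrt x/8.$$
Hence $D/\eta\ge c\sqrt x$. It follows that $\log v\le D/(2\eta)+C$ whenever $U$ is finite, the case $x<4$ being trivial. This proves the first assertion. Together with $\log v\ge-U$, it also bounds $D/\eta+|\log v|$.

Let $1\le s\le1/\eta$. If the convex set $K_{s\eta}$ misses a point of $\frac34B$, it misses a whole cap $\{y\in B:\omega'y\ge\frac34\}$, and then $D/\eta\ge cs$. So $\frac34G\subset K_{s\eta}$ for a suitable $s=C_\Lambda$. Also $|K_{s\eta}|\le s^N|K_\eta|\le C_\Lambda|G|$. The convex hull of $\frac34B$ and a point $y$ has volume at least $c|y|$, so $K_{s\eta}\subset C_\Lambda G$. ∎

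**Lemma 3.** *Let $v<\eta^{-2N}$. Then $U$ is differentiable at $G$, with gradient*
$$\nabla U=\eta^{-1}{\rm Av}[u\psi]-J=O(\Gamma).$$

(a) *If $\hat G=G+z$ with $|z|\le d_0$, then $U(\hat G)\ge U(G)+\langle\nabla U,z\rangle-C\Gamma|z|^2$.*

(b) *For a sample drawn from $P$, the mean displacement of the zone under* (3) *is*
$$a\eta f^*|G|\,\big(-\nabla U+O(\eta\Gamma)\big).$$

(c) *If $u\le s\eta$ on $\frac12G$, then $\langle\nabla U,J\rangle\ge2^{-N-1}\Gamma-C(1+s)$.*

*Proof.* Let $\pi(y)=1-(y-b)'(I+H)^{-1}(y-b)$. Since $u\ge0$,
$$D(\hat G)=|\hat G|^{-1}\int\pi_+u\ \ge\ |\hat G|^{-1}\int_B\pi u.$$
The two sides differ by $O(|z|^2)$, because $\pi=O(|z|)$ on the symmetric difference of $B$ and $\hat G$, which has volume $O(|z|)$. The right side is smooth in $z$, with second derivatives $O(\bar u)$. By (9), its derivative at 0 is $\langle{\rm Av}[u\psi],z\rangle$. The function $\log|\hat G|$ has derivative $\langle J,z\rangle$ at 0 and bounded second derivatives. This proves the gradient formula and (a).

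An accepted sample $y$ displaces the zone by $a(y,\lambda^2yy'-I)$. Now $f=f^*(1-u)$, ${\rm Av}[y]=0$ and ${\rm Av}[yy']=I/(N+2)$. So the mean displacement is
$$af^*|G|\,\big(\eta J-{\rm Av}[u\psi]+O(\eta\bar u)\big),$$
which is (b).

For (c), put $\tilde u=(u-s\eta)_+$. Its sublevel sets are convex and contain $\frac12B$. On each ray it is therefore a mixture of indicators of intervals $(t,1]$ with $t\ge\frac12$. For such $t$,
$$\int_t^1\big((N+2)r^2-N\big)Nr^{N-1}\,dr=Nt^N(1-t^2)\ge2^{-N}(1-t^N).$$
Integrating over the mixture and the rays, and using $0\le u-\tilde u\le s\eta$, we obtain
$${\rm Av}\big[u\,((N+2)|y|^2-N)\big]\ge2^{-N}\bar u-(N+1)s\eta.$$
By (9), the left side equals $2\eta\langle\nabla U,J\rangle+N\eta$. ∎

**Lemma 4.** *There is $\Lambda_0\ge0$, depending only on $N$, with the following property. If $\Lambda_0<U(G)\le\Lambda$ and $\eta$ is small enough in terms of $N$ and $\Lambda$, then there are zones $G_t$ with*
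$$d(G,G_t)\le C_\Lambda t,\qquad U(G_t)\le U(G)-t$$
*for all small $t>0$.*

*Proof.* We try two curves. Suppose that the upper right derivative of $U$ along each is at least $-1$. We show that $U(G)$ is then bounded independently of $\Lambda$.

By Theorem 1 there is an ellipsoid $b+TB\subset K_\eta$, with $T$ symmetric positive definite and $\det T\ge N^{-N}/v$. By Lemma 2, $|b|+\|T\|\le C_\Lambda$. The first curve is the image of $B$ under
$$y\mapsto(1-t)y+t(b+Ty).$$
At the image of $y$, convexity of $V$ gives
$$u\le1-\frac1{(1-t)V(y)+t(1+\eta)},$$
with equality at $t=0$. The right side has a uniformly bounded $t$-derivative for $t\le\frac12$, equal to zero where $V=\infty$. Therefore
$$-1\le1-\eta^{-1}{\rm Av}\big[(1-|y|^2)(V-1)/V^2\big]-{\rm tr}\,T+N.$$

Two conclusions follow. First, ${\rm tr}\,T\le N+2$, so $\det T\le3^N$ and $v\ge(3N)^{-N}$. Second, the displayed average is at most $(N+2)\eta$. For small $\eta$, Lemma 2 gives $V\le2$ on $\frac34B$, so
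$$\int_{\frac34B}(V-1)\le C\eta.$$
The value of a convex function at the centre of a ball is at most its average over the ball. Using balls of radius $\frac14$, we get $u\le V-1\le C\eta$ on $\frac12B$, with $C$ independent of $\Lambda$.

The second curve is $G-tJ$. It gives $\langle\nabla U,J\rangle\le1$, and Lemma 3(c) yields $\Gamma\le C$. Hence $U(G)\le\Gamma+N\log(3N)\le\Lambda_0$. ∎

Lemmas 3 and 4 say that the mean step descends $U$, and that $U$ has a definite slope above the level $\Lambda_0$. However, $U$ can have second derivatives of order $1/\eta$, for example where the zone meets the edge of the support. A direct Taylor argument would then require $a=O(\eta^2)$ and would lose the optimal rate. We smooth $U$ instead.

**Proof of Lemma 1.**

*Step 1: the Lyapunov function.* Let $\hat G=G+z$ with $d=|z|\le d_0$, and for an exponent $\kappa$ put
$$\Psi(\cdot)=v(\cdot)^\kappa\,d(\cdot,\hat G)^2.$$
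The quantity $d(G_1,\hat G)^2$ is a quadratic form in $\hat G-G_1$, with coefficients depending smoothly on $G_1$. So the derivative of $\Psi$ at $G$ in a direction $\xi$ is
$$\Psi'[\xi]=v^\kappa\big(-2\langle\xi,z\rangle+O(|\xi|d^2)+\kappa d^2\langle\xi,J\rangle\big).\tag{10}$$
When $v<\eta^{-2N}$, Lemma 3(a) gives
$$\Psi'[-\nabla U]\le v^\kappa\big(2U(\hat G)-2U(G)+C_5\Gamma d^2-\kappa d^2\langle\nabla U,J\rangle\big),\tag{11}$$
where $C_5$ depends only on $N$. Fix $\kappa=2^{N+1}(C_5+1)$. For a large constant $M$, define
$$W(G)=\min_{d(G,\hat G)\le d_0}\big\{U(\hat G)+M\,v(G)^\kappa d(G,\hat G)^2\big\}\le U(G).$$
The minimum exists because $U$ is lower semicontinuous. From now on $\hat G$ denotes a minimiser.

Suppose that $W(G)\le\Lambda+1$. Lemma 2 applied to $\hat G$ gives, for small $\eta$,
$$|\log v|\le C_\Lambda,\qquad Mv^\kappa d^2\le C_\Lambda,\qquad \tfrac12G\subset K_{C_\Lambda\eta},\qquad K_\eta\subset C_\Lambda G.\tag{12}$$
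We shall choose $\Lambda$, then $M$, then $\eta_1$. Among the requirements will be that (12) forces $d\le d_0/2$, and that $M\eta_1^2\le1$.

*Step 2: the beginning of a stage.* First let $\eta=\eta_1$, and let $G^*\subset K_\eta$ be the ellipsoid of Theorem 1. By (6), we can take $\zeta=c\eta^{N+1}$ such that $2\zeta\le\eta f^*|G^*|$ for all $f\in\mathcal F$. Say that the start succeeds if $|\hat P-P|\le\zeta$ on all ellipsoids.

By (A2), the samples can be coupled successively to independent samples from $P$, with conditional probability at most $\varepsilon$ of disagreement at each step. Theorem 2 and a binomial tail bound then give (i), provided that $c_0\le\zeta/4$ and $C_0$ is large.

On success, no hyperplane has $\hat P$-mass above $\zeta$. A maximiser $G^{(0)}$ therefore exists among the smallest ellipsoids enclosing subsets of the sample. Comparing it with $G^*$ gives
$$P(G^{(0)})\,|G^{(0)}|^{\eta-1}\ge(1-2\eta)f^*|G^*|^\eta.$$
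As $P(G^{(0)})=(1-\bar u)f^*|G^{(0)}|$, it follows that
$$(1-\bar u)v^\eta\ge e^{-C\eta}.$$
Thus $D\le\bar u\le\eta(C+\log v)$. By (6), also $1-\bar u\le C/(v\eta^N)$, whence $v\le\eta^{-2N}$ for small $\eta$. So $W(G^{(0)})\le U(G^{(0)})\le C$.

Next suppose that a stage ends with $W\le\Lambda_0+2$. By Lemma 2, the quantities $D(\hat G)/\eta$, $|\log v(\hat G)|$, $|\log v|$ and $Mv^\kappa d^2$ are bounded in terms of $N$ alone. Now halve $\eta$. By (1), $|K_\eta|$ falls by a factor of at most $2^N$, so the new value of $U(\hat G)$ is at most $C$. The change in $\lambda$ displaces $G$ by $O(\eta)$. Using the same $\hat G$, the new value of $W$ is at most
$$C+CM(d^2+\eta^2)\le C.$$

Fix $\Lambda\ge\Lambda_0+2$ above both of these starting bounds. It depends only on $N$. Say that a stage succeeds if $W\le\Lambda+1$ throughout and $W\le\Lambda_0+2$ at its end. Then every stage preceded by successes begins with $W\le\Lambda$. Once $\eta_1$ is fixed, (12), (1) and (6) give (iii) and the bounds on $r_i$ in (ii).

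*Step 3: the drift.* Let $W(G)\le\Lambda+1$, and write $q=q(\eta)$. By (12), $f^*|G|\asymp q$ and $u\le C\eta$ on $\frac12G$. Since $W(G)\le U(G)$,
$$U(\hat G)-U(G)\le-Mv^\kappa d^2.$$
Insert this and Lemma 3(c) into (11). By the choice of $\kappa$,
$$\Psi'[-\nabla U]\le v^\kappa d^2\,(-2Mv^\kappa-\Gamma+C)\le-v^\kappa d^2(1+\Gamma),\tag{13}$$
provided that $M$ is large. We now fix $M$, and allow the constants to depend on it.

The error term in Lemma 3(b) is controlled by (10). Since $\eta\Gamma\le2$,
$$\Psi'[O(\eta\Gamma)]\le Cv^\kappa d\,\eta\Gamma\le v^\kappa d^2\Gamma+C\eta.\tag{14}$$

Let $G^+$ be the next zone and put $Z=M(\Psi(G^+)-\Psi(G))$. For small $a$ we have $d(G^+,\hat G)\le d_0$, so $W(G^+)\le W(G)+Z$. Also $|Z|\le Ca$, and $Z=0$ if the sample is rejected.

Suppose that $\varepsilon\le q$. Then the sample is accepted with probability at most $Cq$, and (A2) changes the mean displacement by $O(a\varepsilon)$. Taylor's formula, Lemma 3(b), (13) and (14) give, conditionally on the past,
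$$EZ\le a\eta q\Big[-cd^2+C\Big(\eta+\frac a\eta+\frac{\varepsilon}{\eta q}\Big)\Big],\qquad EZ^2\le Ca^2q.\tag{15}$$

We claim that $d\ge c$ whenever $W(G)\ge\Lambda_0+1$. If $U(\hat G)\le\Lambda_0$, this follows from $Mv^\kappa d^2\ge1$. Otherwise apply Lemma 4 at $\hat G$. Since $\hat G$ is a minimiser and $d\le d_0/2$,
$$t\le Mv^\kappa\big((d+Ct)^2-d^2\big)$$
for small $t>0$. Letting $t\to0$ proves the claim.

Consequently there is a small constant $c_*>0$ such that, if
$$\eta\le c_*,\qquad a\le c_*\eta,\qquad\varepsilon\le c_*\eta q,\tag{16}$$
then $EZ\le-ca\eta q$ when $W\ge\Lambda_0+1$, and $EZ\le Ca\eta q$ otherwise. Fix $\eta_1\le c_*$ small enough for all the preceding requirements. This determines $\zeta$, $C_0$ and $C_4$. The rest of (16) holds under the hypotheses of (ii) if $C_1$ is large and $c_0$ is small.

*Step 4: the probability of success.* Let $W_k$ be the value of $W$ after $k$ samples of the stage. For a small constant $c_1$, put
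$$\gamma=c_1\eta/a=c_1C_1\ell_i,\qquad R_k=\exp\{\gamma(W_k-\Lambda_0-1)\}.$$
Then $\gamma|Z|\le1$, so $Ee^{\gamma Z}\le1+\gamma EZ+\gamma^2EZ^2$. By Step 3, this is at most $1-c_2\eta^2q$ when $W_k\ge\Lambda_0+1$. Otherwise it is at most $1+C\eta^2q$, and in that case $R_k\le1$.

Let $\rho=c_2\eta^2q$, and let $\nu$ be the first $k$ with $W_k>\Lambda+1$. We have shown that
$$E(R_{k+1}\mid\text{past})\le(1-\rho)R_k+C\rho\qquad\text{on }\{k<\nu\}.\tag{17}$$
Write $\tau=\tau_i$. By (4) and the bounds on $r_i$, we may take $C_2$ to be a fixed multiple of $C_1$ such that
$$\Lambda\gamma\le\rho\tau\le C(1+\gamma),$$
with $C$ independent of $C_1$.

Summing (17) gives $ER_{\min(\nu,\tau)}\le R_0+C\rho\tau$. Since $W_0\le\Lambda$, Markov's inequality yields
$$\Pr(\nu\le\tau)\le C(1+\gamma)e^{-\gamma}.$$
Iterating (17) gives $E(R_\tau;\nu>\tau)\le e^{-\rho\tau}R_0+C\le1+C$, and hence
$$\Pr(\nu>\tau,\ W_\tau>\Lambda_0+2)\le Ce^{-\gamma}.$$
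The stage therefore fails with probability at most $C(1+\gamma)e^{-\gamma}$. For large $C_1$ this is at most $e^{-\ell_i}$, which completes the proof of (ii). ∎

## References

Arias-Castro, E., W. Qiao and L. Zheng (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.* 16, 2774–2795.

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6, 111–136.

Cai, T.T., R. Chen and Y. Zhu (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. *Ann. Statist.* 52, 392–411.

Cai, T.T. and M.G. Low (2015). A framework for estimation of convex functions. *Statist. Sinica* 25, 423–456.

Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* 16, 31–41.

Chien, Y.T. (1970). The threshold effect of a nonlinear learning algorithm for pattern recognition. *Information Sciences* 2, 351–358.

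Davis, D. and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 207–239.

Diakonikolas, I., D.M. Kane, A. Pensia and T. Pittas (2022). Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399.

Doss, C.R. and J.A. Wellner (2019). Inference for the mode of a log-concave density. *Ann. Statist.* 47, 2950–2976.

Fukunaga, K. and L.D. Hostetler (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 32–40.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 502–525.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In: *Courant Anniversary Volume.* Interscience, New York, 187–204.

Klemelä, J. (2005). Adaptive estimation of the mode of a multivariate density. *J. Nonparametr. Statist.* 17, 83–105.

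Lattimore, T. and A. György (2023). A second-order method for stochastic bandit convex optimisation. In: *Proc. 36th Conference on Learning Theory.*

Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lions, P.-L. and A.-S. Sznitman (1984). Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.* 37, 511–537.

Pal (Pathak), A. and S.K. Pal (1990). Generalized guard-zone algorithm (GGA) for learning: automatic selection of threshold. *Patt. Recogn.* 23, 325–335.

Pal (Pathak), A. and S.K. Pal (1992). Effect of wrong samples on the convergence of learning processes. II. A remedy. *Information Sciences* 60, 77–105.

Pal, S.K., A.K. Datta and D. Dutta Majumder (1980). A self-supervised vowel recognition system. *Patt. Recogn.* 12, 27–34.

Pal, S.K., A. Pathak and C. Basu (1988). Dynamic guard zone for self-supervised learning. *Patt. Recogn. Lett.* 7, 135–144.

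Pathak, A. and S.K. Pal (1986). A generalised learning algorithm based on guard zones. *Patt. Recogn. Lett.* 4, 63–69.

Sager, T.W. (1979). An iterative method for estimating a multivariate mode and isopleth. *J. Amer. Statist. Assoc.* 74, 329–339.

Tsybakov, A.B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission* 26, 31–37.

Vapnik, V.N. and A.Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.

Zivkovic, Z. and B. Kröse (2004). An EM-like algorithm for color-histogram-based object tracking. In: *Proc. IEEE Conf. Computer Vision and Pattern Recognition.*
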